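# The Lie Groups That Admit a Globally Convergent Bi-Invariant Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton iteration of a Cartan–Schouten connection commutes with left and right translation, but its convergence is only local. The usual safeguards rely on a Riemannian metric, and on most non-compact Lie groups no such metric is bi-invariant. This paper determines the connected Lie groups on which some deterministic bi-invariant method comes arbitrarily close to a critical point, from every initial point, for every smooth cost with compact sublevel sets. The condition is algebraic. When it holds, a safeguarded Newton method reduces the differential below $\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations, with a constant depending on the cost and the initial point. It converges quadratically to any non-degenerate minimum at which it accumulates. For reductive groups and for $SE(3)$ the method is explicit, and rests on a way of obtaining descent directions from an indefinite metric. When the condition fails, as it does for $SE(2)$ and the affine groups, a single cost defeats every deterministic bi-invariant method, whatever derivatives and memory it uses.

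## 1. Introduction

Many optimization problems are posed on a Lie group whose elements relate two frames of reference. Changing either frame translates the problem on the left or on the right, and an algorithm that uses only the group structure is unaffected by such changes. On a compact group the Riemannian methods of Gabay (1982) and Smith (1994) have this property, provided a bi-invariant metric is used. However, a connected Lie group carries a bi-invariant Riemannian metric only if it is the product of a compact group and a vector group (Milnor, 1976). Mahony and Manton (2002) showed that the local theory can do without one. The three Cartan–Schouten connections are bi-invariant on every Lie group, and each gives a quadratically convergent Newton iteration (see also Owren and Welfert, 2000; Manton, 2015).

The global theory developed since then is Riemannian. It includes trust region methods (Absil et al., 2007), an $O(\varepsilon^{-2})$ bound for reducing the gradient below $\varepsilon$ (Boumal et al., 2019), an $O(\varepsilon^{-3/2})$ bound for regularized Newton methods (Agarwal et al., 2021) and higher order extensions (Gutman and Lobo, 2026). Püschel (2026) avoids applying the metric numerically, but the iterates still depend on it. Many non-compact groups do have an *indefinite* bi-invariant metric (Medina and Revoy, 1985; Miolane and Pennec, 2015), and the associated gradient has been used in optimization (Fiori, 2011). The difficulty is that this gradient can be a non-zero null vector, in which case neither of its signs is a descent direction. Gao et al. (2018) restore descent by choosing an orthonormal frame and reversing some signs, which amounts to choosing a Riemannian metric and gives up the invariance. The question of whether bi-invariance is compatible with global convergence does not appear to have been settled.

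In this paper the question is answered for deterministic methods on every connected Lie group, for smooth costs with compact sublevel sets. Global convergence refers to critical points, not to global minima. We show that a descent method which selects its search curve from derivatives at the current point can always succeed only if there is a bi-invariant Riemannian metric. A gradient taken at a second point changes the situation. Follow a null gradient until the cost rises, evaluate the gradient there, and transport it back. Because the metric is symmetric, the negative of this vector is a descent direction at the original point. This leads to an explicit bi-invariant Newton method on all reductive groups and on $SE(3)$, with the same order $\varepsilon^{-3/2}$ as in the Riemannian theory. The main result, Theorem 4.1, gives an algebraic condition under which a method of this order exists, and without which no deterministic bi-invariant method converges globally. For algebraic groups with no central torus, the corresponding question for randomized methods is also settled.

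There are four technical sections and a conclusion. Section 2 constructs descent directions on a pseudo-Riemannian manifold. Section 3 uses them to safeguard the Cartan–Schouten Newton iteration. Section 4 treats a general Lie group. Section 5 applies the results to rigid body motions, to nilpotent and affine groups, and to homogeneous spaces.

## 2. Descent on a Pseudo-Riemannian Manifold

In this section a descent direction is obtained from an indefinite metric without any auxiliary choice.

Throughout the paper a *cost* is a smooth real function $f$ with compact sublevel sets. The initial point is $\sigma_0$, and
$$\Omega=\{\sigma: f(\sigma)\le f(\sigma_0)+1\}.$$
Norms of tangent vectors and covectors refer to an arbitrary Riemannian metric, taken to be left invariant on a Lie group. This metric appears only in the analysis, and no algorithm has access to it.

Let $M$ be a manifold with a pseudo-Riemannian metric $B$ and a geodesically complete affine connection $\nabla$ such that $\nabla B=0$. Torsion is permitted. Define the gradient by $B(\operatorname{grad}f,\cdot)=df$, and call $u$ *null* if $B(u,u)=0$. We assume the following.

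**(E)** Every geodesic with non-zero null velocity eventually stays outside any given compact set.

ALGORITHM 2.1 (Probe).

1. *Given $\sigma$ with $df_\sigma\ne0$, set $u=\operatorname{grad}f(\sigma)$. Let $\gamma$ be the geodesic with $\dot\gamma(0)=u$, and set $\varphi=f\circ\gamma$.*
2. *Find the first $t\in\{1,2,4,\dots\}$ for which $t^2|B(u,u)|\ge1$ or $\varphi(t)\ge\varphi(0)+1$.*
3. *If $t^2|B(u,u)|\ge1$, return $p=\operatorname{sign}(B(u,u))\,tu$.*
4. *Otherwise bisect $[0,t]$ repeatedly, keeping the half over which $\varphi$ increases more (the left half in a tie), until the left end point $s$ satisfies $\varphi'(s)\ge1/(2t)$.*
5. *Return the parallel transport $p\in T_\sigma M$ of $\operatorname{grad}f(\gamma(s))$ back along $\gamma$.* □

Using a gradient from a trial point recalls the extragradient method of Korpelevich (1976). Here the trial point may be far away, and it is sought where the cost is rising.

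LEMMA 2.2. *There are constants $c,R>0$ such that, whenever $f(\sigma)\le f(\sigma_0)$ and $df_\sigma\neq0$, Algorithm 2.1 returns a vector with*
$$|p|\le R,\qquad df_\sigma(p)\ge c\,|df_\sigma|. \tag{1}$$
*It uses $O(\log(2+1/|df_\sigma|))$ evaluations of $f$ and $df$.*

*Proof.* Let $U$ be the maximum of $|\operatorname{grad}f|$ on $\Omega$, and let $w$ be a unit tangent vector at a point of $\Omega$. If $w$ is not null, choose $\rho\ge U$ with $\rho^2|B(w,w)|>1$. If $w$ is null, use (E) to choose $\rho\ge U$ such that the geodesic with velocity $w$ avoids $\Omega$ at all times in $[\rho,2\rho]$. In either case the same property holds, with the same $\rho$, for all unit vectors near $w$. Finitely many such neighbourhoods cover the unit vectors over $\Omega$. Let $R_0$ be twice the largest of the corresponding numbers $\rho$.

Take $\rho$ from a neighbourhood containing $u/|u|$. Since $|u|\le\rho$, the sequence $|u|,2|u|,4|u|,\dots$ meets $[\rho,2\rho]$, and there one of the two tests in Step 2 succeeds. Hence Step 2 ends with
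$$t|u|\le R_0. \tag{2}$$
The segments $\gamma([0,t])$ therefore lie in a fixed compact set. Parallel transport along them is uniformly bounded, and $|\varphi''|\le C|u|^2$ on $[0,t]$ for a constant $C$.

In Step 4 the mean slope of $\varphi$ on the retained interval is always at least $1/t$. After $j$ bisections the slope at its left end differs from the mean slope by at most $C|u|^2t2^{-j}\le CR_0^2\,2^{-j}/t$. Thus Step 4 ends after a bounded number of bisections. It also follows that $p$ is bounded, whether it is returned in Step 3 or in Step 5.

In Step 3 one has $df_\sigma(p)=t|B(u,u)|\ge1/t$. In Step 5, since $B$ is parallel and symmetric,
$$df_\sigma(p)=B(u,p)=B\big(\dot\gamma(s),\operatorname{grad}f(\gamma(s))\big)=\varphi'(s)\ge\frac1{2t}. \tag{3}$$
In both cases Eq. (2) gives $df_\sigma(p)\ge|u|/(2R_0)$. The norms $|u|$ and $|df_\sigma|$ are comparable on $\Omega$, which proves Eq. (1). The evaluation count follows from Eq. (2). □

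THEOREM 2.3. *Assume (E) and let $f$ be a cost. At a non-critical point $\sigma_k$ compute $p$ by Algorithm 2.1, put $a=df_{\sigma_k}(p)$, and set*
$$\sigma_{k+1}=\exp_{\sigma_k}(-\alpha ap),$$
*where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ that lowers $f$ by at least $\alpha a^2/2$. This iteration commutes with every diffeomorphism preserving $B$ and $\nabla$. From every initial point it satisfies $\sum_k|df_{\sigma_k}|^2<\infty$, so all its accumulation points are critical.*

*Proof.* Only $B$, $\nabla$ and $f$ enter the iteration, which gives the invariance. The vectors $p$ and the numbers $a$ are bounded. Hence, for a constant $C$ and all $\alpha\in(0,1]$,
$$f(\exp_{\sigma_k}(-\alpha ap))\le f(\sigma_k)-\alpha a^2+C\alpha^2a^2 .$$
The accepted $\alpha$ is thus at least $\min\{1,1/(4C)\}$. By Eq. (1), each step lowers $f$ by at least a fixed multiple of $|df_{\sigma_k}|^2$. Since $f$ is bounded below, the sum is finite. □

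## 3. The Safeguarded Newton Iteration on a Lie Group

In this section the probe is combined with the Newton iteration. The vectors it returns are stored, and a bounded number of them takes the place of a Riemannian metric.

Let $G$ be a connected Lie group of dimension $n$, with Lie algebra $\mathfrak g$ of left invariant vector fields. Let $T$ be the largest torus in the centre of $G$, and let $\mathfrak t$ be its Lie algebra. We regard $df_\sigma$ as the element $X\mapsto Xf(\sigma)$ of $\mathfrak g^*$. Standard structure theory is used as in Hilgert and Neeb (2012).

A *method* is any deterministic rule that selects the next evaluation point from the previous evaluation points and the derivatives of $f$ at them, of all orders including zero. The first evaluation point is $\sigma_0$, and a method that stops is regarded as repeating its last point.

- A method is *bi-invariant* if, for every map $\psi(\sigma)=g\sigma h$ with $g,h\in G$, the points generated from $(f\circ\psi^{-1},\psi(\sigma_0))$ are the images under $\psi$ of those generated from $(f,\sigma_0)$.
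- A method is *globally convergent* if, for every cost and every initial point, the closure of the set of evaluation points contains a critical point.

The Newton iterate of the Cartan–Schouten $(0)$ connection is $N(\sigma)=\sigma\exp X$, where
$$\tfrac12(XY+YX)f(\sigma)=-Yf(\sigma)\quad\text{for all }Y\in\mathfrak g.$$
It is defined when the bilinear form on the left is non-degenerate. Near a non-degenerate critical point $\mu$ one has $\operatorname{dist}(N(\sigma),\mu)=O(\operatorname{dist}(\sigma,\mu)^2)$ (Mahony and Manton, 2002, Proposition 3.3).

We also use the $(-)$ connection. Its geodesics are the curves $\sigma\exp(tX)$, its parallel transport is left translation, and its Hessian is $(X,Y)\mapsto XYf$.

LEMMA 3.1. *Suppose that $G$ has a bi-invariant pseudo-Riemannian metric $B_0$ that is positive definite on $\mathfrak t$. Then it has a bi-invariant pseudo-Riemannian metric $B$ which, with the $(-)$ connection, satisfies the hypotheses of Section 2.*

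*Proof.* Let $\kappa$ be the Killing form and let $\mathfrak k$ be the Lie algebra of a maximal compact subgroup $K$. For $X\in\mathfrak k$ the map $\operatorname{ad}X$ is skew for some inner product. Hence $\kappa$ is negative semi-definite on $\mathfrak k$, with kernel $\mathfrak t$. It follows that $B=B_0-\lambda\kappa$ is positive definite on $\mathfrak k$ for large $\lambda$. It is non-degenerate on $\mathfrak g$ for all but finitely many $\lambda$. Fix $\lambda$ with both properties.

Every compact subgroup is conjugate into $K$, so a non-zero null vector cannot generate a relatively compact subgroup. A one-parameter subgroup that is not relatively compact is a proper map $\mathbb R\to G$, and this gives (E). Finally, the $(-)$ connection is complete and makes every left invariant tensor parallel. □

For a list $P=(P_1,\dots,P_m)$ of elements of $\mathfrak g$, not necessarily independent, and for $y\in\mathbb R^m$, write $Py=\sum y_iP_i$. Set
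$$b_i(\sigma)=P_if(\sigma),\qquad J_{ij}(\sigma)=P_jP_if(\sigma).$$
The space $\mathbb R^m$ has its Euclidean norm, and $|b|=0$ when the list is empty. The matrix $J$ represents the $(-)$ Hessian. It is generally not symmetric, but it is the exact derivative of $b$ along the listed directions.

ALGORITHM 3.2 (Safeguarded Newton method). *Start with $\sigma=\sigma_0$, $\delta=1$ and an empty list $P$.*

*Step 1. While $|b(\sigma)|>\delta^2$, carry out the following pass.*

- *(a) If $N(\sigma)$ is defined and has lower cost than $\sigma$, replace $\sigma$ by $N(\sigma)$.*
- *(b) Compute $b$ and $J$ at $\sigma$. If $\frac12(J+J^T)$ has an eigenvalue below $-\delta$, choose by a fixed rule a corresponding eigenvector $y$ with $|y|=\delta$ and $b^Ty\le0$. Otherwise solve $(J+2\delta I)y=-b$.*
- *(c) Set $z=y$ if $|y|\le\delta$, and $z=\delta y/|y|$ otherwise. Halve $z$ until $f(\sigma\exp Pz)\le f(\sigma)-\frac{\delta}{4}|z|^2$. Replace $\sigma$ by $\sigma\exp Pz$.*

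*Step 2. If $df_\sigma=0$, stop. Otherwise obtain a vector $p\in\mathfrak g$ from a probe at $\sigma$. If $df_\sigma(p)>|b(\sigma)|$, append $p$ to $P$. If not, set $\delta=\frac12|b(\sigma)|^{1/2}$. Return to Step 1.* □

The *iterates* are $\sigma_0$ and the values of $\sigma$ at the ends of the passes. Their costs do not increase. Parts (b) and (c) adapt the line search scheme of Royer and Wright (2018) to a non-symmetric Hessian. The determinant argument below is familiar from linear bandit problems (Dani et al., 2008).

PROPOSITION 3.3. *Let $f$ be a cost, and suppose that all vectors supplied in Step 2 satisfy Eq. (1) for some $R\ge c>0$. Then:*

*(i) The list has length at most $m_*=O(n\log(2R/c))$.*

*(ii) As $\varepsilon\to0$, an iterate with $|df_\sigma|\le\varepsilon$ is reached after $O(\varepsilon^{-3/2})$ evaluations in Step 1 and $O(\log(1/\varepsilon))$ probes.*

*(iii) If the iterates accumulate at a non-degenerate local minimum, they converge to it quadratically.*

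*Proof.* (i) In orthonormal coordinates on $\mathfrak g$, put $A=c^2I+\sum P_iP_i^T$ and $\xi=df_\sigma$. When $p$ is about to be appended,
$$\xi^TA\xi=c^2|\xi|^2+|b|^2\le2\,\xi(p)^2.$$
The Cauchy–Schwarz inequality gives $p^TA^{-1}p\ge\frac12$, so appending $p$ multiplies $\det A$ by at least $\frac32$. Bounding the determinant in terms of the trace, a list of length $m$ satisfies
$$\Big(\frac32\Big)^m\le\Big(1+\frac{mR^2}{nc^2}\Big)^n .$$
This proves (i).

(ii) By (i), $|Py|\le R\sqrt{m_*}\,|y|$ throughout the run. Taylor's theorem along one-parameter subgroups provides $L\ge1$ such that, for $\sigma\in\Omega$ and $|z|\le1$,
$$\big|f(\sigma\exp Pz)-f(\sigma)-q(z)\big|\le L|z|^3,\qquad \big|b(\sigma\exp Pz)-b-Jz\big|\le L|z|^2, \tag{4}$$
where $q(z)=b^Tz+\frac12z^TJz$. We claim that
$$q(ty)\le-\tfrac{\delta}{2}|ty|^2\qquad(0\le t\le1). \tag{5}$$
This is immediate when $y$ is the eigenvector. In the other case the symmetric part of $J+2\delta I$ is at least $\delta I$, so the linear system has a unique solution, and
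$$q(ty)=-\big(t-\tfrac{t^2}{2}\big)y^TJy-2t\delta|y|^2\le-t\delta|y|^2,$$
which implies Eq. (5).

By Eqs (4) and (5), the test in (c) succeeds as soon as $|z|\le\delta/(4L)$. A pass therefore uses a bounded number of evaluations. If the accepted $z$ has $|z|\ge\delta/(8L)$, the pass lowers $f$ by at least $\delta^3/(256L^2)$. Otherwise $z$ was neither truncated nor halved, and it is too short to be the eigenvector. Then $b+Jz=-2\delta z$, so the new value of $|b|$ is at most
$$2\delta|z|+L|z|^2\le\delta^2 .$$
Such a pass ends Step 1.

Suppose that all iterates so far have $|df_\sigma|>\varepsilon$. Whenever $\delta$ is reset one has
$$c\varepsilon\le df_\sigma(p)\le|b|\le\delta^2 .$$
Each reset thus divides $\delta$ by at least two, while $\delta$ remains at least $\delta_\varepsilon=\min\{1,\frac12(c\varepsilon)^{1/2}\}$. So Step 2 has been executed at most $m_*+\log_2(1/\delta_\varepsilon)$ times. The number of passes exceeds this bound by at most
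$$1+256L^2\big(f(\sigma_0)-\min f\big)\,\delta_\varepsilon^{-3}.$$
This proves (ii).

(iii) Let $\mu$ be the minimum. Choose a neighbourhood of $\mu$ on which the $(0)$ Hessian is positive definite and $f-f(\mu)$ is comparable to the squared distance from $\mu$. Consider a pass that begins at a small distance $r>0$ from $\mu$. The Newton iterate lies at distance $O(r^2)$ and is accepted. At that point $y^TJy\ge0$ for all $y$, so (b) solves the linear system, and
$$|z|\le\min\{\delta,|b|/\delta\}\le|b|^{1/2}=O(r).$$
The step in (c) therefore stays in the neighbourhood. It does not raise the cost, so it ends at distance $O(r^2)$ from $\mu$. □

THEOREM 3.4. *Let the connected Lie group $G$ have a bi-invariant pseudo-Riemannian metric that is positive definite on $\mathfrak t$. Then Algorithm 3.2, with the probe of Algorithm 2.1 for the metric of Lemma 3.1, is bi-invariant and globally convergent. For every cost and initial point it reaches $|df_\sigma|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations of $f$ and its first two derivatives. It converges quadratically to any non-degenerate local minimum at which its iterates accumulate.*

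*Proof.* Lemma 2.2 supplies Eq. (1), and each probe made before the tolerance is met uses $O(\log(1/\varepsilon))$ evaluations. The rates follow from Proposition 3.3. Global convergence follows because the iterates lie in the compact set $\Omega$.

For $\psi(\sigma)=g\sigma h$ one has
$$\psi(\sigma\exp X)=\psi(\sigma)\exp(\operatorname{Ad}_{h^{-1}}X). \tag{6}$$
By induction, translating the problem by $\psi$ replaces every computed element of $\mathfrak g$ by its image under $\operatorname{Ad}_{h^{-1}}$. It leaves $b$, $J$, $y$, $z$, $\delta$ and the outcome of every test unchanged. This proves bi-invariance. □

The hypothesis holds whenever $\mathfrak g$ is reductive: take the Killing form on $[\mathfrak g,\mathfrak g]$ and any inner product on the centre. In particular it holds for the identity components of $GL(k)$, $SL(k)$, $Sp(2k)$ and $O(k,l)$.

REMARK 3.5. The constants in the evaluation bound of Theorem 3.4 were obtained from $\Omega$ and from bounds on derivatives. They are therefore uniform over any family of problems whose sets $\Omega$ lie in one compact set and whose derivatives up to order three are uniformly bounded on compact sets. In particular, they do not deteriorate as the initial gradient approaches the null cone. □

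## 4. The General Lie Group

In this section the groups that admit a globally convergent bi-invariant method are characterized.

For a subgroup $S\subseteq G$ define
$$\mathfrak g^S=\{X:\operatorname{Ad}_sX=X\text{ for all }s\in S\},\qquad [S,\mathfrak g]=\operatorname{span}\{\operatorname{Ad}_sX-X: s\in S,\ X\in\mathfrak g\}.$$
The first space is the Lie algebra of the centralizer of $S$. A covector is fixed by $S$ exactly when it vanishes on the second. The relevant condition is
$$\mathfrak g^S\cap[S,\mathfrak g]\subseteq\mathfrak t\quad\Longrightarrow\quad\mathfrak g^S+[S,\mathfrak g]=\mathfrak g. \tag{7}$$
The conclusion of (7) says that an invariant covector vanishing on all invariant vectors is zero. This is the linear condition behind the principle of symmetric criticality of Palais (1979), and it often fails for non-compact $S$. The premise identifies the failures that a method cannot escape by probing.

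THEOREM 4.1. *For a connected Lie group $G$ the following are equivalent.*

*(i) There is a globally convergent bi-invariant method on $G$.*

*(ii) There is a bi-invariant version of Algorithm 3.2, using derivatives of order at most two, that reaches $|df_\sigma|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations for every cost and initial point, and converges quadratically to any non-degenerate local minimum at which its iterates accumulate. The constants may depend on the cost and the initial point.*

*(iii) Every subgroup $S\subseteq G$ satisfies (7).*

*If (iii) fails, there is one cost for which $|df|$ is bounded away from zero on the evaluation points of every bi-invariant method started at the identity.*

Statement (ii) implies (i), since the iterates remain in $\Omega$. The remaining assertions follow from the next two lemmas. Write $c_s(\sigma)=s\sigma s^{-1}$.

LEMMA 4.2. *Suppose that $S$ violates (7), and let $Z$ be its centralizer. There is a cost $f$ such that $|df|$ is bounded away from zero on $Z$, and such that $f\circ c_s$ and $f$ have the same germ at $\zeta$ for all $s\in S$ and $\zeta\in Z$. For this cost, every bi-invariant method started at the identity evaluates only in $Z$.*

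*Proof.* Choose a covector $\xi\ne0$ that vanishes on $\mathfrak g^S+[S,\mathfrak g]$. Since $\mathfrak t\subseteq\mathfrak g^S$, it descends to the Lie algebra $\bar{\mathfrak g}$ of $\bar G=G/T$. The closed subgroup $\bar Z=Z/T$ has Lie algebra $\bar{\mathfrak z}=\mathfrak g^S/\mathfrak t$. The premise of (7) gives $\bar{\mathfrak z}\cap[S,\bar{\mathfrak g}]=0$.

Choose a complement $\mathfrak m$ of $\bar{\mathfrak z}$ that contains $[S,\bar{\mathfrak g}]$. Then $\mathfrak m$ is invariant under $S$, and the restriction of $\xi$ to $\mathfrak m$ is non-zero and $S$-invariant. The map
$$\bar Z\times\mathfrak m\to\bar G,\qquad(\zeta,Y)\mapsto\zeta\exp Y,$$
embeds the zero section as a closed submanifold and has invertible differential along it. It therefore maps a neighbourhood of the zero section diffeomorphically onto a neighbourhood $V$ of $\bar Z$.

Let $h$ be any cost on $\bar G$, and define on $V$
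$$f_1(\zeta\exp Y)=h(\zeta)+\xi(Y).$$
Since $c_s(\zeta\exp Y)=\zeta\exp(\operatorname{Ad}_sY)$, the germ of $f_1$ at each point of $\bar Z$ is invariant under each $c_s$. At these points $df_1$ agrees with $\xi$ on $\mathfrak m$. Shrink $V$ so that $|f_1-h|<1$ on it. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $V$ and equal to $1$ near $\bar Z$. Then $h+\chi(f_1-h)$ is a cost on $\bar G$. Its pull-back $f$ to $G$ is a cost because $T$ is compact, and it has the stated properties.

Suppose that a bi-invariant method has so far evaluated only in $Z$, and let $s\in S$. The costs $f$ and $f\circ c_s^{-1}$ return identical data at these points, so the method selects the same next point $\tau$ for both. Bi-invariance says that the point selected for the second cost is $c_s(\tau)$. Hence $c_s(\tau)=\tau$ for every $s\in S$, and $\tau\in Z$. □

For the converse, the probe in Algorithm 3.2 is replaced by the following procedure. It keeps a list of vectors $w_i$, with span $W$, and a list of covectors, with span $E$. Both lists are initially empty and are retained between calls.

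ALGORITHM 4.3 (Probe on a general group).

1. *If $df_\sigma\notin E$, append it to the covectors.*
2. *Let $S$ be the subgroup of $G$ that fixes all listed vectors and covectors. While $W\ne\mathfrak g^S$, append a vector of $\mathfrak g^S\setminus W$.*
3. *If $W\cap[S,\mathfrak g]\not\subseteq\mathfrak t$, choose $w$ in this intersection with $w\notin\mathfrak t$. Evaluate $df$ at $\sigma\exp(rw)$, with $r$ running through a fixed enumeration of the rationals, until a covector $\eta$ with $\eta(w)\ne0$ is found. Append $\eta$ and return to Step 2.*
4. *Return the first of the vectors $p=\pm w_i$ that maximizes $df_\sigma(p)$.* □

LEMMA 4.4. *Suppose that every subgroup satisfies (7). The choices in Algorithm 4.3 can be made so that Algorithm 3.2 with this probe satisfies Theorem 4.1(ii).*

*Proof.* First we show that the search in Step 3 ends. The vector $w$ is fixed by $S$, so the covector $\kappa(w,\cdot)$ vanishes on $[S,\mathfrak g]$. In particular $\kappa(w,w)=0$. If $\exp(\mathbb Rw)$ were relatively compact, then $\operatorname{ad}w$ would be skew for some inner product, and hence zero. The closure of $\exp(\mathbb Rw)$ would then be a central torus, contrary to $w\notin\mathfrak t$. So the curve $\sigma\exp(rw)$ is unbounded. The cost cannot be constant on it, and its derivative is non-zero at some rational $r$.

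All elements of $E$ are fixed by $S$ and hence vanish on $w$. Thus $\eta\notin E$. Every addition to either list increases $\dim W+\dim E$, so there are at most $2n$ additions in the entire run. All the searches together use finitely many evaluations.

At Step 4 one has $W=\mathfrak g^S$ and $W\cap[S,\mathfrak g]\subseteq\mathfrak t$. By (7),
$$W+[S,\mathfrak g]=\mathfrak g. \tag{8}$$
Since $E$ annihilates $[S,\mathfrak g]$, no non-zero element of $E$ vanishes on $W$. Consequently $\xi\mapsto\max_i|\xi(w_i)|$ is a norm on $E$, and $df_\sigma\in E$. Only finitely many lists occur in a run, so Eq. (1) holds throughout the run for some $c$ and $R$. Proposition 3.3 now gives the convergence statements.

It remains to make the choices in Steps 2 and 3 invariantly. The group $G$ acts on pairs of lists through $\operatorname{Ad}$. Select one pair from each orbit, and fix an admissible choice of vector for that pair. For its image under $\operatorname{Ad}_g$, choose the image of that vector. This does not depend on which $g$ is used, because the chosen vector is fixed by the stabilizer $S$ of the pair. Bi-invariance follows from Eq. (6) as before. □

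This completes the proof of Theorem 4.1.

REMARK 4.5. For an arbitrary group, Lemma 4.4 is an existence statement, since it selects orbit representatives. If $G$ is the identity component of a real linear algebraic group, the selections can be made semialgebraic. Indeed, semialgebraic equivalence relations have semialgebraic sets of representatives, and semialgebraic families of non-empty sets have semialgebraic choice functions (van den Dries, 1998, Chapter 6). The method of Theorem 3.4 needs no such selections. □

One may ask whether random choices remove the obstruction. A *randomized method* draws each evaluation point from a distribution that depends measurably on the previous data. It is called bi-invariant if the law of its sequence of points transforms correctly under translations. Call a connected Lie subgroup $S$ *split* if every $\operatorname{Ad}_s$, $s\in S$, has only real eigenvalues on $\mathfrak g$.

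THEOREM 4.6. *Let $G$ be the identity component of a real linear algebraic group, with $\mathfrak t=0$. There is a randomized bi-invariant method that is almost surely globally convergent, for every cost and initial point, if and only if every split subgroup satisfies (7).*

*Proof.* Let a split subgroup $S$ violate (7), and take $Z$ and $f$ from Lemma 4.2. If the points so far lie in $Z$ almost surely, the argument of that lemma shows that the law of the next point is invariant under every $c_s$. It suffices to show that such a law is concentrated on $Z$.

Let $X$ lie in the Lie algebra of $S$. By Poincaré's recurrence theorem, almost every $\tau$ is recurrent under the flow $c_{\exp tX}$. Then $e^{t\operatorname{ad}X}\operatorname{Ad}_\tau e^{-t\operatorname{ad}X}$ is a recurrent orbit of a linear flow with real eigenvalues, and so is constant. Hence $C=X-\operatorname{Ad}_\tau X$ is central, and $c_{\exp tX}(\tau)=\exp(tC)\tau$. As there is no central torus, recurrence forces $C=0$. Applying this to a basis of the Lie algebra of $S$ gives $\tau\in Z$ almost surely.

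For the converse, modify Step 2 of Algorithm 4.3. Let $W'$ be the space of vectors with bounded $S$-orbits. The group $S$ acts boundedly on $W'$, so it preserves an inner product there. Select one invariantly and semialgebraically, as in Lemma 4.4 and Remark 4.5. While $W'\ne W$, append a standard Gaussian vector for this inner product, and recompute $S$ and $W'$. Almost surely each addition enlarges $W$. On leaving this step one has $W=\mathfrak g^S=W'$.

The group $S$ has finite index in a real algebraic group. It therefore contains a connected cocompact subgroup $S'$ that is triangular over $\mathbb R$, and hence split (Borel and Tits, 1965). A vector fixed by $S'$ has a compact $S$-orbit, so $\mathfrak g^{S'}=W$. Also $[S',\mathfrak g]\subseteq[S,\mathfrak g]$. At Step 4 the premise of (7) thus holds for $S'$, and its conclusion gives Eq. (8). The rest of the proof of Lemma 4.4 is unchanged. □

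Finally, we show that information from a second point is indispensable. A *curve search method* assigns to the derivatives of $f$ at $\sigma$ a parametrized curve through $\sigma$, in a way that commutes with left and right translation. It then moves to a point of that curve at which the cost is no greater. Damped Newton iterations for the three Cartan–Schouten connections are of this kind.

PROPOSITION 4.7. *A connected Lie group has a curve search method whose iterates accumulate at a critical point, for every cost and initial point, if and only if it has a bi-invariant Riemannian metric.*

*Proof.* Given such a metric, use steepest descent with the Armijo rule.

Suppose there is none. Then some $\operatorname{ad}X$ is nilpotent and non-zero. Indeed, if the nilradical is not central, take $X$ in it. If it is central, then $\mathfrak g$ is reductive. Its semisimple part must then be non-compact, and so contains a non-zero nilpotent element.

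For $S=\exp(\mathbb RX)$ one has $\mathfrak g^S=\ker\operatorname{ad}X$ and $[S,\mathfrak g]=\operatorname{im}\operatorname{ad}X$. These spaces intersect non-trivially and their dimensions add up to $n$. Hence some covector $\xi\ne0$ vanishes on both.

Let $Z$ be the centralizer of $S$, and take a canonical chart at the identity $e$ in which $Z$ corresponds to $\mathfrak g^S$. Let $\chi$ be a compactly supported cut-off function in this chart, equal to $1$ near $e$. Let $h\ge0$ be a cost that vanishes only at $e$, and does so to infinite order. Set
$$f=h+\chi\cdot(\xi\circ\log).$$
The derivatives of $f$ at $e$ are invariant under conjugation by $S$, so the search curve lies in $Z$. On $Z$ one has $f=h$. The method therefore never leaves $e$, although $df_e=\xi\ne0$. □

REMARK 4.8. Compactness of the sublevel sets cannot be replaced by a lower bound on $f$ in Theorem 3.4. On $SL(2,\mathbb R)$ let $f(\sigma)=\arctan\sigma_{21}$, and let $S$ be the group of upper triangular unipotent matrices. Then $f$ is invariant under conjugation by $S$. A bi-invariant method started at $e$ stays in the centralizer $\pm S$, where $df(Y)=\pm Y_{21}$. □

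## 5. Some Examples

Three classes of examples are considered. They show that deterministic convergence, convergence only with randomization, and failure even with randomization all occur among familiar groups.

### 5.1. RIGID BODY MOTION

Write elements of the Lie algebra of $SE(3)$ as pairs $(\omega,v)$ of angular and linear velocity. The form
$$B\big((\omega,v),(\omega',v')\big)=\omega\cdot\omega'+\omega\cdot v'+v\cdot\omega'$$
is invariant and non-degenerate. Its non-zero null vectors generate translations or screw motions of non-zero pitch, so (E) holds. If $df(\omega,v)=\tau\cdot\omega+F\cdot v$, then $\operatorname{grad}f=(F,\tau-F)$. Theorem 3.4 gives a globally convergent Newton method that is independent of the choice of both the spatial frame and the body frame.

Now consider $SE(k)$ with $k=2$ or $k\ge4$, and take
$$S=\big(SO(2)\times SO(k-2)\big)\ltimes\mathbb R^k .$$
An element of $\mathfrak g^S$ commutes with all translations, so it is a translation. It is also fixed by both rotation factors, so it is zero. On the other hand, the angular velocity in the first coordinate plane is a non-zero invariant covector. Thus (7) fails, and no deterministic bi-invariant method is globally convergent.

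On $SE(2)$ the obstruction is visible in the cost $f(\theta,x)=\sin\theta+|x|^4$. Its derivatives up to order three at the identity are invariant under all conjugations, and the centre is trivial. A bi-invariant method that uses only these derivatives can never evaluate a second point.

Randomization removes the obstruction on every $SE(k)$ with $k\geq2$. All eigenvalues of the adjoint action have modulus one, so a split subgroup acts unipotently. If $[S,\mathfrak g]\ne0$, this invariant subspace contains a non-zero fixed vector, and the premise of (7) is false. If $[S,\mathfrak g]=0$, the conclusion of (7) is true. Theorem 4.6 therefore applies.

### 5.2. NILPOTENT AND AFFINE GROUPS

On a simply connected nilpotent group one has $\mathfrak t=0$, and every subgroup acts unipotently. By the preceding argument (7) always holds, so a deterministic method exists. This includes the Heisenberg group, which has no bi-invariant pseudo-Riemannian metric. The class of groups in Theorem 4.1 is thus strictly larger than that in Theorem 3.4.

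If the Heisenberg group is divided by a lattice in its centre, then $S=G$ gives $\mathfrak g^S=[S,\mathfrak g]=\mathfrak t$, and (7) fails. The answer therefore depends on the group and not only on its Lie algebra.

Let $G$ be the group of orientation preserving affine maps, or similarities, of $\mathbb R^k$. Let $S$ consist of the maps $x\mapsto\lambda x+v$ with $\lambda>0$. This subgroup is split, with $\mathfrak g^S=0$ and $[S,\mathfrak g]=\mathbb R^k$. By Theorem 4.6, even randomized bi-invariant methods fail on these groups.

### 5.3. HOMOGENEOUS SPACES

Mahony and Manton (2002) point to homogeneous spaces as a further setting for invariant methods. Let $H\subseteq G$ be real algebraic matrix groups, both closed under transposition, with $G$ Zariski connected. The trace form is non-degenerate on $\mathfrak g$ and on the Lie algebra $\mathfrak h$ of $H$. It therefore defines an invariant pseudo-Riemannian metric on $G/H$. This metric is parallel for the canonical connection, whose geodesics are the translates of $\exp(tX)H$ with $X\in\mathfrak h^\perp$ (Nomizu, 1954).

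PROPOSITION 5.1. *Condition (E) holds on $G/H$. Hence the iteration of Theorem 2.3 commutes with $G$ and, for every cost and initial point, has only critical accumulation points.*

*Proof.* Since $H$ is reductive, it is the stabilizer of a vector $v$ in a rational representation of $G$ (Borel and Harish-Chandra, 1962). Let $X\in\mathfrak h^\perp$ be null, and suppose that $\exp(t_jX)H\to x$ with $t_j\to+\infty$. We show that $X=0$.

Write $X=X_e+X_h+X_n$ for the commuting elliptic, hyperbolic and nilpotent parts, which lie in $\mathfrak g$. Decompose $v=\sum v_\lambda$ into eigenvectors of $X_h$. Boundedness of $\exp(t_jX)v$ forces $v_\lambda=0$ for $\lambda>0$, and $X_nv_0=0$. The limit of this sequence is therefore $\lim\exp(t_jX_e)v_0$, which is annihilated by $X_h$ and $X_n$. So both lie in the isotropy algebra $\mathfrak h_x$.

The vector $X$ is orthogonal to each $\operatorname{Ad}_{\exp t_jX}\mathfrak h$, and by continuity to $\mathfrak h_x$. Hence $0=\operatorname{tr}(XX_h)=\operatorname{tr}X_h^2$, and $X_h=0$. Then $0=\operatorname{tr}X^2=\operatorname{tr}X_e^2$, so $X_e=0$. Finally $X=X_n\in\mathfrak h_x\cap\mathfrak h_x^\perp=0$. □

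This covers the symplectic and indefinite Stiefel manifolds, and the manifold of real matrices similar to a given diagonal matrix.

## 6. Conclusions

For smooth costs with compact sublevel sets, condition (7) decides whether a connected Lie group admits a deterministic method that is both bi-invariant and globally convergent. When it does, the Cartan–Schouten Newton iteration can be safeguarded to reach the order $\varepsilon^{-3/2}$ known from Riemannian optimization. A bi-invariant Riemannian metric is needed only by restricted schemes such as curve search methods. On reductive groups and on $SE(3)$, an indefinite metric and a gradient taken at a second point give an explicit algorithm. It remains open whether every group satisfying (7) has an equally explicit probe, with the uniform bounds of Remark 3.5.
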